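# Borda Manipulation by Two Voters Has No Constant Additive Approximation Unless NP ⊆ SUBEXP

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Borda rule with $z$ candidates, a ballot awards $z-1,z-2,\dots,0$ points in order of preference, and the largest total wins. We study how closely two manipulators can approach their best possible margin against two non-manipulators, one of whom has a fixed rational weight $w>1$. Assume NP ⊄ SUBEXP, which follows from the Exponential Time Hypothesis. We prove that no polynomial-time algorithm can then tell whether the preferred candidate can win by $c\sqrt{\log\log z/\log\log\log z}$ points or must lose by that many, for some constant $c>0$. The same holds against three unweighted non-manipulators. We also prove that approximating the margin is equivalent to additive approximation of bin packing with unary sizes, up to constant factors in the error and polynomial changes in size.

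## 1 Introduction

Every reasonable voting rule can be manipulated, and since Bartholdi, Tovey and Trick [1] computational hardness has been studied as a possible defense. For the Borda rule, manipulation by two voters is NP-hard [2, 4]. Shen, Tang and Deng [11] located a boundary in elections with two manipulators and two non-manipulators, one of whom has weight $w$. The manipulators always succeed when $w\le1$, and deciding whether they can succeed is NP-hard for each rational $w>1$.

These reductions produce elections that turn on a single point. They leave open the possibility that an efficient algorithm always comes within one point of the best margin. In that case hardness would protect only elections that are essentially tied.

Our main result (Theorem 3) rules this out, assuming NP ⊄ SUBEXP. Put
$$\gamma(z)=\sqrt{\log\log z/\log\log\log z}.$$
For each fixed rational $w>1$, no polynomial-time algorithm distinguishes elections that the two manipulators can win by $c\gamma(z)$ points from elections that they must lose by $c\gamma(z)$ points. In particular, no such algorithm always finds a successful manipulation, even when promised one of margin $c\gamma(z)$. Taking $w$ to be an integer covers every fixed number of unweighted non-manipulators from three on.

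We also identify the problem behind this hardness. Theorems 1 and 2 show that the margin is as easy, and as hard, to approximate additively as bin packing with unary sizes. Under the same assumption, that problem has no constant additive approximation either, even with three items per bin.

The reduction from 3SAT takes subexponential time. We do not prove NP-hardness of the gap problem.

**Related Work.** Zuckerman, Procaccia and Rosenschein [14] find a Borda manipulation using one extra manipulator. Brelsford et al. [3] approximate the margin when the number of candidates is bounded. Keller, Hassidim and Hazon [9] achieve additive error $O(\sqrt{z\log z})$ for two manipulators. We know of no earlier lower bound for the margin beyond exact NP-hardness. The proofs in [4, 11] rest on a matching problem shown hard by Yu, Hoogeveen and Lenstra [13].

For bin packing, the best additive guarantee is logarithmic [7, 8]. OpenAI [10] recently proved that every constant additive error is NP-hard. Doron-Arad [5] obtained $\Omega(\log^*\mathrm{OPT})$ with three items per bin, and showed that such instances capture the gap of the configuration LP. The paper [12] raised the known LP gap to $\Omega(\sqrt{\log n/\log\log n})$. These results allow arbitrary rational sizes, and the reduction in [10] uses exponentially large numbers. Borda scores are bounded by the number of candidates, so we need hardness with much smaller numbers.

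We borrow three ideas from [10]: two competing copies of a two-colored tree that force a binary choice, the reading of a numerical matching as a family of intervals, and owner labels controlled by prefix counts. Our tree of nested slots has the same growth rate as the gap in [12], and we claim no priority for such a tree. The new ingredients are:

- labels with several digits, and a clause mechanism, which together keep all numbers subexponential;
- a reduction from bin packing to four-voter elections that preserves additive error.

## 2 Preliminaries

There are $z$ candidates, including a preferred candidate $c^*$. The others are *rivals*. Two manipulators $M_1,M_2$ of weight 1 vote after seeing all other ballots. The *margin* of their votes is the score of $c^*$ minus the highest score of a rival. We write $\mu$ for the largest achievable margin. A manipulation succeeds when its margin is nonnegative. Moving $c^*$ to the top of a manipulator's ballot never lowers the margin.

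As in [11], **2-2BM** denotes the setting with two non-manipulators $N_1,N_2$ of weights $w$ and $1$. Constants may depend on $w$. SUBEXP is $\bigcap_{\varepsilon>0}\mathrm{DTIME}(2^{n^\varepsilon})$. All intervals of the line are closed on the left and open on the right unless stated otherwise.

For integers $g_1,\dots,g_m$, define
$$\rho(g)=\min_{p_1,p_2}\ \max_i\ \big(p_1(i)+p_2(i)-g_i\big),$$
where $p_1,p_2$ range over bijections from $\{1,\dots,m\}$ to $\{0,\dots,m-1\}$.

**Definition 1.** A *bin packing* instance consists of $n$ integer sizes in $[1,L]$ and the capacity $L$. OPT is the least number of bins that hold all items. An algorithm for *unary* bin packing runs in time polynomial in $n$ and $L$.

**Definition 2.** A *matching instance* consists of three multisets of $N$ integers in $[0,U]$, called *starts*, *jobs* and *ends*. A triple $(s,h,e)$ of a start, a job and an end is *valid* if $s+h\le e$. A *matching* is a set of disjoint valid triples. It *misses* $t$ if it has $N-t$ triples, and it is *perfect* if $t=0$.

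**Lemma 1.** A matching instance can be converted into $3N$ items with sizes in $(L/4,L/2)$, where $L=20U+19$, such that:

1. a perfect matching gives a packing in $N$ bins;
2. a packing in $N+t$ bins gives a matching that misses at most $18t$.

*Proof.* Let $T=U+1$, so $L=19T+U$. Use the sizes $5T+s$, $6T+h$ and $8T+U-e$. Call $5$, $6$ and $8$ their grades. The total grade in a bin is at most 19. It equals 19 only for one item of each kind, and three such items fit exactly when their triple is valid. This proves the first claim.

The grades sum to $19N$. Among $N+t$ bins, at most $19t$ therefore have grade below 19, and at least $N-18t$ hold valid triples. ∎

## 3 Efficient Manipulation from Bin Packing

We begin with the algorithmic direction, which needs no restriction on the non-manipulators.

**Theorem 1.** Suppose that unary bin packing with sizes in $(L/4,L/2)$ has an algorithm using at most $\mathrm{OPT}+\alpha(n)$ bins. Then two manipulators of weight 1 can find, in polynomial time, votes of margin at least $\mu-36\alpha(3z-3)$.

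*Proof.* Rank $c^*$ first on both ballots. Let $m=z-1$, and let $H_i$ be the score of rival $i$ from the non-manipulators. The least achievable maximum rival score $\theta$ has the form $H_i+j$ with $0\le j\le2m-2$. We try all these values and keep the best result.

For the correct $\theta$, put $g_i=\min(2m-2,\lfloor\theta-H_i\rfloor)\ge0$. Take starts $0,\dots,m-1$, jobs $0,\dots,m-1$, and ends $g_i$. This instance has a perfect matching. Lemma 1 and the assumed algorithm give a matching that misses some $t\le18\alpha(3m)$.

Give the $t$ unmatched rivals the $t$ lowest scores on both ballots. Order the other rivals by their matched starts on one ballot and by their matched jobs on the other. Each rival $i$ receives at most $g_i+2t$ points from the manipulators. ∎

For sizes above $L/4$, the Karmarkar–Karp algorithm has $\alpha(n)=O(\log n)$ [6, 8]. The margin can thus be approximated within $O(\log z)$.

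## 4 Bin Packing from Manipulation with $w>1$

We now prove the converse.

**Theorem 2.** Fix a rational $w>1$. Suppose that a polynomial-time algorithm for 2-2BM finds votes of margin at least $\mu-\alpha(z)$, where $\alpha\ge0$ is nondecreasing. Then unary bin packing has an algorithm using at most $\mathrm{OPT}+2\lceil\alpha(O(nL))\rceil$ bins.

### 4.1 Two Permutations

Take sizes $s_1,\dots,s_n$ and a number of bins $q$ with $n\le qL$. Put $m=qL$. Let $h_i=qs_i$ for $i\le n$, and let $h_i=0$ for the remaining indices up to $m$, which we call *fillers*. Set
$$g_i=m-1+q-h_i\in[0,2m].$$

Write $a_i=p_1(i)$ and $b_i=m-1+q-p_2(i)$. The $a_i$ run through $0,\dots,m-1$ and the $b_i$ through $q,\dots,m+q-1$. Moreover,
$$p_1(i)+p_2(i)\le g_i+t\iff a_i+h_i\le b_i+t.$$

**Lemma 2.** Let $t\ge0$ be an integer. Permutations with $p_1(i)+p_2(i)\le g_i+t$ for all $i$ give a packing in $q+2t$ bins.

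*Proof.* The interval $[a_i,b_i+t)$ has length at least $h_i$. A point $y$ lies in
$$|\{i:a_i\le y\}|-|\{i:b_i+t\le y\}|\le q+t$$
of these intervals. Greedy coloring from left to right splits them into $q+t$ classes of disjoint intervals.

At most $t$ intervals have right endpoint above $m+q-1$. Give their items separate bins. The remaining intervals of a class have total length at most $m+q-1<q(L+1)$. Their items therefore have total size at most $L$. ∎

**Lemma 3.** If the items fit in $q$ bins, then $\rho(g)\le0$.

*Proof.* Number the bins $0,\dots,q-1$. Lay the items of bin $j$ out as consecutive intervals $[a_i,b_i)$ of lengths $qs_i$, beginning at $j$. Stretch the last one to end at $j+m$. For an empty bin, use one filler with the interval $[j,j+m)$.

The junctions between consecutive intervals lie in $[q,m)$. They are distinct, because those of bin $j$ are congruent to $j$ modulo $q$. For each integer $y\in[q,m)$ that is not a junction, use a filler with $a_i=b_i=y$. Every required value of $a_i$ and of $b_i$ now occurs exactly once, and $a_i+h_i\le b_i$ for all $i$. ∎

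### 4.2 Four Voters

**Lemma 4.** Fix a rational $w>1$. From integers $g_1,\dots,g_m\in[0,3m]$ one can construct, in polynomial time, a 2-2BM instance with $z=\Theta(m)$ such that:

1. votes of margin at least $-\alpha$ give permutations with $p_1(i)+p_2(i)<g_i+\alpha+1$ for all $i$;
2. if $\rho(g)\le-t$ and $0\le t\le m$, then $\mu\ge t$.

*Proof.* Sort $g_1\le\dots\le g_m$, and put
$$R=\lceil(w+3)(m+1)\rceil,\qquad Y=2R+\lceil2R/(w-1)\rceil,\qquad D=6Y,\qquad z=D+m+1.$$

**Construction for $\{c_1,\dots,c_m,c^*\}$.** This part follows [11]. Before weighting, $N_1$ gives $u_i=D+i$ points to $c_i$ and $u_*=\lfloor D+1-(z-1)/w\rfloor$ points to $c^*$. Since $(w-1)D\ge m$, we have $0\le u_*\le D$.

Voter $N_2$ gives 0 to $c^*$. The best possible score of $c^*$ is then $F=wu_*+2(z-1)$, and
$$wD+z-1<F\le w(D+1)+z-1.$$
Voter $N_2$ gives $v_i=\lfloor F-wu_i\rfloor-g_i$ to $c_i$. These numbers strictly decrease because $w>1$. Also $v_1\le z-1$ and $v_m>D-(w+2)m-1>0$, so they are legal scores. By construction,
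$$g_i\le F-(wu_i+v_i)<g_i+1.\tag{1}$$
Replacing the manipulators' scores for $c_1,\dots,c_m$ by their relative ranks can only lower them. Hence (1) proves the first claim.

**Construction for the remaining $D$ candidates.** Suppose that the manipulators rank $c^*$ first and give $c_1,\dots,c_m$ the scores $0,\dots,m-1$, as in the definition of $\rho(g)$. Each voter has $D$ unused scores. Index them increasingly by $0,\dots,D-1$. A score exceeds its index by at most $m+1$.

Number the remaining candidates $x=0,\dots,D-1$. Candidate $x$ receives index $D-1-x$ from $N_1$. We choose its indices from $N_2,M_1,M_2$ so that their sum is at most
$$D+wx-R.\tag{2}$$
Begin with the triples $T_y=(D-1-y,\,y,\,y)$ for $0\le y<D$. For each $y\in[Y,Y+R)$, exchange the first entries of $T_y$ and $T_{y+2Y}$. List the $R$ triples whose sums fell, then the unchanged triples in order, then the $R$ triples whose sums rose. Candidate $x$ receives the triple in position $x$, counting from 0. There are four cases.

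- A triple whose sum fell has sum at most $D+R-Y\le D-R$.
- An unchanged $T_y$ with $y<Y$ has $x=y+R$ and sum at most $D+x-R$.
- Any other unchanged $T_y$ has $x\ge y-R\ge Y$ and sum at most $D+x+R$.
- A triple whose sum rose has $x\ge5Y$ and sum at most $D+5Y+R\le D+x+R$.

In the last two cases $(w-1)x\ge2R$, so (2) holds in all four. Each remaining candidate scores at most
$$(w+1)D-R+(w+3)(m+1)\le(w+1)D<F-m.$$
The ballots of $N_1,N_2$ depend only on $g$. Together with (1), this proves the second claim. ∎

*Proof of Theorem 2.* For each $q\le n$ with $n\le qL$, construct $g$ and its election. Run the assumed algorithm, apply Lemmas 4 and 2, and keep the best packing. For $q=\mathrm{OPT}$, Lemmas 3 and 4 give $\mu\ge0$. The votes found have margin at least $-\alpha(z)$, so Lemma 2 applies with $t=\lceil\alpha(z)\rceil$. ∎

## 5 Hardness Results with $w>1$

**Theorem 3.** Fix a rational $w>1$ and an integer $k\ge1$. A 3SAT formula of length $n$ can be converted, in time $\exp(O(n^{1/k}\log n))$, into a 2-2BM instance and an integer $t=\Omega(\gamma(z))$ such that:

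- $\mu\ge t$ if the formula is satisfiable;
- $\mu<-t$ otherwise.

The implied constants depend only on $w$ and $k$. Consequently, if NP ⊄ SUBEXP, there is a $c>0$ for which no polynomial-time algorithm distinguishes $\mu\ge c\gamma(z)$ from $\mu\le-c\gamma(z)$ in 2-2BM.

We first put the formula in a convenient form. Replace each variable by one copy per occurrence, and link the copies by a cycle of implications. Every literal now occurs at most twice. Next create a new variable for each literal occurrence, a positive clause for each clause, and a negative two-variable clause for each pair of complementary occurrences.

This gives an equisatisfiable formula $\Phi$ with $V=O(n)$ variables and two properties:

- each clause has at most three variables, and is either all positive (sign $+$) or all negative (sign $-$);
- each variable lies in at most two clauses of each sign.

We write the truth values as $+$ and $-$. We may assume that $V$ is large.

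### 5.1 Separating the Variables

A *shared instance* is a matching instance with $V$ *owners* and the following structure. Each owner has a *private line*, which carries equally many starts and ends. Each owner also has some starts on one common *public line*, and has as many jobs as starts in total. The public line has as many ends as starts, and its ends have no owner.

A valid triple is *proper* if its job and start have the same owner and its start and end lie on the same line. The next lemma enforces properness with an error per owner that does not depend on $V$.

**Lemma 5.** Fix $k$ and let $b=\lceil V^{1/k}\rceil$. The items of a shared instance with numbers at most $U_0$ can be given new values in $[0,U]$, with $\log U=O(b+\log U_0)$, such that:

1. every proper triple is valid for the new values;
2. every matching for the new values that misses at most $t'$ contains a set of proper triples omitting at most $6\cdot9^kt'$ items of each owner.

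*Proof.* Name the owners by distinct strings $x\in\{1,\dots,b\}^k$, and put $\lambda(x)=(3^{x_1},\dots,3^{x_k})$. Replace each item by a vector:

| Item | Vector |
|---|---|
| private start $s$ of $x$ | $(0,\lambda(x),s)$ |
| private end $e$ of $x$ | $(0,2\lambda(x),e)$ |
| public start $s$ of $x$ | $(1,-\lambda(x),s)$ |
| public end $e$ | $(1,\mathbf 0,e)$ |
| job $h$ of $x$ | $(0,\lambda(x),h)$ |

Read the vectors as integers in base $3\max(U_0,2\cdot3^b)+1$, allowing negative digits. These integers are nonnegative. A triple is valid exactly when start plus job is lexicographically at most end. In a proper triple all coordinates but the last cancel, which proves the first claim.

Fix a matching that misses at most $t'$. Call a triple *consistent* if its start and end are both private or both public. A matched public start must use a public end, so at most $t'$ triples are inconsistent. At most $6t'$ items lie outside consistent triples.

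For a string $\pi$ of length $j\le k$, a *$\pi$-item* is one whose owner's name begins with $\pi$. A consistent triple is *$\pi$-pure* if all its owned members are $\pi$-items. We show by induction that at most $\kappa_j=6t'9^j$ of the $\pi$-items lie outside $\pi$-pure triples. The case $j=0$ has just been proved.

Let $j<k$, and let the *digit* of a $\pi$-item be the next letter of its owner's name. Call private ends and public starts *leaders*. A consistent triple has exactly one leader. In a $\pi$-pure triple the earlier coordinates cancel, so validity forces the leader to have the largest digit. For a private triple this holds because $3^{i+1}>2\cdot3^i$.

Fix $i$. Among the $\pi$-items of digit at most $i$, there are as many jobs as leaders, and as many private starts as private ends. All but $\kappa_j$ of these leaders lie in $\pi$-pure triples, whose other owned members also have digit at most $i$. Hence at most $2\kappa_j$ of the $\pi$-pure triples *cross* $i$, meaning that their leader has digit above $i$ and another member has digit at most $i$.

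A $\pi$-pure triple that contains an item of digit $i$ but is not $\pi i$-pure crosses $i-1$ or $i$. There are at most $4\kappa_j$ such triples, and each has at most two items of digit $i$. This gives the bound $\kappa_j+8\kappa_j=\kappa_{j+1}$. Finally, for a full name $\pi$, every $\pi$-pure triple is proper. ∎

### 5.2 The Shared Instance

Let $t\ge1$ be an integer, to be chosen in Section 5.4. Put
$$K=6\cdot9^k\cdot72t,\qquad d=35K.$$
The owners are the variables of $\Phi$.

Each private line will have two zones, each with room for $d$ layers of jobs. Certain jobs, arranged by a tree, can be put entirely in either zone. However they are distributed, they pile up $d$ high somewhere. This forces nearly all of the $d$ zone-length jobs into the other zone, and that choice determines a truth value.

**Construction for the tree.** Every node except the root has a sign. A node is a leaf if the path from the root to it, inclusive, contains $d$ nodes of one sign. Every other node is *internal*. An internal node at depth $j$ has
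$$r_j=(20d)^{j+1}$$
children of each sign. The tree has depth $2d-1$.

Let $r$ be the largest $r_j$ used. Let $Z$ be $2d$ plus the number of non-root nodes. Put
$$\nu_+=V+Z+3d,\quad \nu_-=5d\nu_+,\quad \tau_+=2\nu_-,\quad \tau_-=1,\quad \delta_0=4\nu_+\tau_+,\quad Q=4r^2.$$
List the internal nodes in preorder as $v_1,\dots,v_I$. Set $\delta(v_i)=\delta_0Q^{I-i}$ and $W=Q\delta(v_1)$.

An internal node $v$ at depth $j$ has *length* $(2r_j+2)\delta(v)$, and a leaf has length 1. Since $\delta_0\ge r$, we have:
$$\text{every node after an internal node }v\text{ in preorder has length at most }\delta(v)/r.\tag{3}$$

**Construction for a private line.** For each sign $\sigma$, *zone* $\sigma$ is $[o_\sigma,o_\sigma+W)$, where $o_+=0$ and $o_-=2W$. It has $d$ *zone starts* at $o_\sigma$ and $d$ ends at $o_\sigma+W$.

Zone $\sigma$ has $2\nu_\sigma$ *token positions* $o_\sigma+1+i\tau_\sigma$, for $0\le i<2\nu_\sigma$. Each carries $d$ starts and $d$ ends. A job of size $\tau_\sigma$ at such a position finishes by $o_\sigma+\delta_0$.

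Each node has a *cell* in each zone, which is an interval of the node's length. The root's cell begins at $o_\sigma+\delta_0$ and lies inside the zone. Suppose that the cell of an internal node $v$ at depth $j$ in zone $\sigma$ begins at $a$. With $\delta=\delta(v)$, define
$$B_i=[a+2i\delta,\ a+(2i+1)\delta)\quad(0\le i\le r_j),$$
$$S_i=[a+(2i-1)\delta,\ a+2i\delta)\quad(1\le i\le r_j).$$
Each *slot* $S_i$ has one start at its left endpoint and one end at its right endpoint.

For $i\ge1$, place the cell of the $i$-th child of sign $\sigma$ in the *block* $B_i$. Place the cells of all children of sign $-\sigma$ disjointly in $B_0$. They fit by (3). All slots on the line are disjoint, and there are $Z$ zone starts and slot starts in total.

**Construction for the public line.** There are at most $2V$ clauses of each sign. Give the positive clauses the positions $0,\tau_+,2\tau_+,\dots$. Give the negative clauses the positions $2V\tau_+,\ 2V\tau_++1,\dots$.

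For a clause $C$ of sign $\sigma$ at position $y_C$, create:

- $d\nu_\sigma$ *public $\sigma$-starts* at $y_C$ for each variable of $C$, owned by that variable;
- $d\nu_\sigma$ ends at $y_C$;
- $(|C|-1)d\nu_\sigma$ ends at $y_C+\tau_\sigma$.

Every public end is below $(2V+1)\tau_+<\delta_0$. Hence:
$$\text{no job of size at least }\delta_0\text{ fits at a public start, and none of size }\tau_+\text{ fits at a public }{-}\text{-start}.\tag{4}$$

**Construction for the jobs.** Each variable $x$ owns:

- $d$ *zone jobs* of size $W$;
- for each internal node $v$ at depth $j$, $r_j$ *long* jobs of size $3\delta(v)$ and $r_j$ *short* jobs of size $\delta(v)$;
- for each clause of sign $\sigma$ containing $x$, $d\nu_\sigma$ *$\sigma$-tokens* of size $\tau_\sigma$;
- enough jobs of size 0 to have one job per start.

### 5.3 Correctness

The *profile* $P(y)$ of a line is its number of starts at or before $y$ minus its number of ends at or before $y$. On a private line, $P$ is $d+1$ in a slot, $d$ elsewhere in a zone, and 0 outside the zones. On the public line, $P(y_C)=(|C|-1)d\nu_\sigma$ for a clause $C$ of sign $\sigma$.

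A job $h$ placed at a start $s$ *covers* $[s,s+h)$. The *load* at $y$ is the number of placed jobs covering $y$.

**Lemma 6.** A set of disjoint proper triples that omits at most $K$ items of each owner exists only if $\Phi$ is satisfiable.

*Proof.* Place the jobs according to these triples. Consider a line on which at most $\kappa$ ends are unused. Its load at $y$ is at most the number of its triples with $s\le y<e$. That number equals the number of used starts at or before $y$ minus the number of used ends at or before $y$. Therefore
$$\text{load}\le P+K\ \text{ on a private line},\qquad \text{load}\le P+VK\ \text{ on the public line}.\tag{5}$$
The second bound uses the fact that the public line has equally many unused starts and unused ends.

Jobs of size at least $\ell$ that start in one interval of length $\ell$ all cover the last of their starts. Since $d+1+K\le2d$, on a private line:
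$$\text{at most }2d\text{ jobs of size at least }\ell\text{ start in any interval of length }\ell.\tag{6}$$

Fix a variable $x$.

*Step 1: one child is covered.* Let $v$ be an internal node at depth $j$. We claim that there are a sign $\sigma$, a child $u$ of sign $\sigma$, and a placed job with two properties. It covers the cell of $u$ in zone $\sigma$, and it starts inside the cell of $v$ in that zone, strictly after its left endpoint.

Call a job *large* if its size is at least $3\delta(v)$. Let $E$ be the number of slots of the internal nodes preceding $v$. Those nodes have exactly $E$ jobs, all large. With the long jobs of $v$, this gives at least $E+r_j$ large jobs. By (4), none is at a public start. We bound the number in other places.

- At most $K\le d$ are unplaced.
- At most $2d$ are at zone starts.
- At most $E$ are at slots of nodes preceding $v$.
- At most $4d$ are at token positions, by (6).
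- At most $4d$ start in the last blocks $B_{r_j}$ of the two cells of $v$, by (6).
- At most $8d\sum_{i<j}r_i$ are at slots of later nodes that do not descend from $v$.

For the last bound, every such slot lies in a cell of a later sibling of $v$ or of an ancestor of $v$. There are at most $2\sum_{i<j}r_i$ such siblings. Each has two cells, and (3) and (6) apply to every one of these cells.

The bounds total at most
$$E+11d+\frac{8d}{20d-1}\,r_j\le E+\Big(\frac{11}{20}+\frac8{19}\Big)r_j<E+r_j.$$
So some large job is at a slot of $v$ or of a descendant, outside the last blocks. Let $\sigma$ be its zone, and let the cell of $v$ there begin at $a$. The job's start $s$ satisfies
$$a+2(i-1)\delta(v)<s\le a+2i\delta(v)$$
for some $1\le i\le r_j$. Its size is at least $3\delta(v)$, so it covers $B_i$. This block contains the cell of the $i$-th child of sign $\sigma$, proving the claim.

*Step 2: one zone is blocked.* Apply Step 1 repeatedly, from the root to a leaf. Some sign $\sigma$ occurs $d$ times on this path. The corresponding $d$ jobs all cover the leaf's cell in zone $\sigma$. They are distinct, because each starts strictly inside a cell that the earlier ones cover completely. None is at a zone start.

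The profile on the leaf's cell is $d$. By (5), at most $K$ zone jobs are at the zone starts of zone $\sigma$.

A zone job at a start strictly inside a zone covers that zone's right endpoint, where the profile is 0. At most $2K$ zone jobs are placed this way. At most $K$ are unplaced, and none is public. Thus at least $d-4K$ zone jobs cover all of zone $-\sigma$.

Give $x$ the value $\sigma$. By (5), each token position in zone $-\sigma$ receives at most $5K$ tokens.

*Step 3: every clause is satisfied.* Suppose that a clause $C$ of sign $\sigma$ is false. Each $x\in C$ has value $-\sigma$. It therefore places at most $10K\nu_\sigma$ of its $\sigma$-tokens at token positions in zone $\sigma$. At most $K+Z$ more are unplaced or at zone and slot starts. It remains to count those at token positions or public starts of the opposite sign.

- If $\sigma=+$, the token positions of zone $-$ lie in an interval of length $\tau_+$. By (6) and (4), the count is at most $2d$. We have $K+Z+2d\le\nu_+$.
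- If $\sigma=-$, the variable has at most $4d\nu_+$ such starts. We have $K+Z+4d\nu_+\le\nu_-$.

So all but $11K\nu_\sigma$ of the $\sigma$-tokens of $x$ are at its public $\sigma$-starts. The variable has equally many of these tokens and these starts. Hence all but $11K\nu_\sigma$ of those starts receive a $\sigma$-token.

The load at $y_C$ is therefore at least $|C|d\nu_\sigma-33K\nu_\sigma$. By (5) and $V\le\nu_\sigma$, it is at most $(|C|-1)d\nu_\sigma+K\nu_\sigma$. This gives $d\le34K$, a contradiction. ∎

**Lemma 7.** A perfect matching of proper triples exists if $\Phi$ is satisfiable.

*Proof.* Fix a satisfying assignment. For a variable of value $\sigma$, place:

- its zone jobs at the zone starts of zone $-\sigma$;
- the long jobs of each node at that node's slots in zone $\sigma$, and its short jobs at its slots in zone $-\sigma$;
- its $\sigma$-tokens, at most $2d\nu_\sigma$ in number, at the token positions of zone $\sigma$;
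- its $(-\sigma)$-tokens at its public $(-\sigma)$-starts;
- jobs of size 0 at all other starts.

We check that the load on the private line never exceeds the profile. In zone $-\sigma$ they are equal. In zone $\sigma$, the tokens have load at most $d$ and lie to the left of the root's cell.

A long job of $v$ covers its slot $S_i$ and an *excess* interval of length $2\delta(v)$ beginning with $B_i$. The excess intervals of $v$ are disjoint and lie in its cell. They meet no cell of a child of sign $-\sigma$.

Suppose that a point lies in excess intervals of $\ell$ nodes. These nodes lie on one path from the root. From each of them except the last, that path continues to a child of sign $\sigma$. The last node is internal, so $\ell-1\le d-1$. The excess load is thus at most $d$, as required.

It follows that, for every $y$, at least as many jobs finish by $y$ as there are ends at or before $y$. Pairing finishing times with ends in increasing order gives valid triples.

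On the public line, each clause $C$ of sign $\sigma$ has a variable of value $\sigma$. That variable's starts at $y_C$ carry jobs of size 0, and we match them to the ends at $y_C$. Every other job at $y_C$ has size at most $\tau_\sigma$ and takes an end at $y_C+\tau_\sigma$. ∎

### 5.4 Size of the Instance

*Proof of Theorem 3.* The tree has at most
$$2d\prod_{j=0}^{2d-2}2r_j\le\Gamma:=(20d)^{3d^2}$$
nodes. Choose $t$ as large as possible subject to $\Gamma\le b=\lceil V^{1/k}\rceil$. Since $d$ is a constant multiple of $t$,
$$t=\Theta\big(\sqrt{\log V/\log\log V}\big).$$
The shared instance has $N=V^{O(1)}$ starts. Its numbers are at most $3W$, and $\log W=O(\log V+\Gamma\log\Gamma)$. After Lemma 5, all numbers are at most $U=\exp(O(V^{1/k}\log V))$.

Apply Lemma 1, and then the construction of Section 4.1 with $q=N$. This gives a vector $g$ of length $m=NL\ge t$. Apply Lemma 4 to the numbers $g_i+t$, which lie in $[0,3m]$. The number of candidates and the running time are $\exp(O(V^{1/k}\log V))$. If $k\ge2$, then $\log z\le V$ for large $V$; if $k=1$, then $\log z\le V^2$. In both cases $t=\Omega(\gamma(z))$.

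Suppose that $\mu\ge-t$. Lemma 4 and integrality give $\rho(g)\le2t$. Lemma 2 gives a packing in $N+4t$ bins, and Lemma 1 gives a matching that misses at most $72t$. By Lemmas 5 and 6, $\Phi$ is satisfiable.

Conversely, suppose that $\Phi$ is satisfiable. Lemmas 7, 5 and 1 give a packing in $N$ bins. Lemma 3 gives $\rho(g)\le0$, and Lemma 4 gives $\mu\ge t$.

Finally, if NP ⊄ SUBEXP, then for some $\varepsilon>0$ there is no $2^{O(n^\varepsilon)}$-time algorithm for 3SAT. Fix $k>1/\varepsilon$, and choose $c$ so that $t\ge c\gamma(z)$. A polynomial-time algorithm for the gap problem would give such an algorithm for 3SAT. ∎

Stopping the reduction after Lemma 1 gives the following.

**Corollary 1.** If NP ⊄ SUBEXP, there is a $c>0$ for which no algorithm running in time polynomial in $n$ and $L$ approximates bin packing within $c\gamma(L)$ bins. This holds even when all sizes lie in $(L/4,L/2)$.

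## 6 Conclusion

For two manipulators, the boundary at $w=1$ found in [11] persists under approximation. At or below it, the manipulators always succeed. Above it, assuming NP ⊄ SUBEXP, they cannot efficiently tell a win by $c\gamma(z)$ points from a loss by that many. The best efficiently attainable error lies between $\Omega(\gamma(z))$ and $O(\log z)$, and determining it amounts to determining the additive approximability of unary bin packing.

Two questions remain. One is to close this gap. The other is whether P ≠ NP alone excludes a constant additive error. Our labels have size exponential in $V^{1/k}$, so the present reduction does not settle it.

## References

[1] J. Bartholdi, C. Tovey and M. Trick. The computational difficulty of manipulating an election. *Social Choice and Welfare*, 1989.

[2] N. Betzler, R. Niedermeier and G. Woeginger. Unweighted coalitional manipulation under the Borda rule is NP-hard. IJCAI 2011.

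[3] E. Brelsford, P. Faliszewski, E. Hemaspaandra, H. Schnoor and I. Schnoor. Approximability of manipulating elections. AAAI 2008.

[4] J. Davies, G. Katsirelos, N. Narodytska and T. Walsh. Complexity of and algorithms for Borda manipulation. AAAI 2011.

[5] I. Doron-Arad. Additive $\Omega(\log^*\mathrm{OPT})$ gap for bin packing with three items per bin. arXiv:2611.09447, 2026.

[6] F. Eisenbrand, D. Pálvölgyi and T. Rothvoß. Bin packing via discrepancy of permutations. arXiv:1007.2170.

[7] R. Hoberg and T. Rothvoss. A logarithmic additive integrality gap for bin packing. SODA 2017.

[8] N. Karmarkar and R. Karp. An efficient approximation scheme for the one-dimensional bin-packing problem. FOCS 1982.

[9] O. Keller, A. Hassidim and N. Hazon. New approximations for coalitional manipulation in general scoring rules. arXiv:1708.04862.

[10] OpenAI. Additive hardness and unbounded configuration gaps in bin packing. Preprint, github.com/openai/math, September 2026.

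[11] Y. Shen, P. Tang and Y. Deng. New complexity results on coalitional manipulation of Borda. arXiv:2010.03372, 2020.

[12] Slot trees and the additive configuration gap in bin packing. arXiv:2612.24601, 2026.

[13] W. Yu, H. Hoogeveen and J. K. Lenstra. Minimizing makespan in a two-machine flow shop with delays and unit-time operations is NP-hard. *Journal of Scheduling*, 2004.

[14] M. Zuckerman, A. Procaccia and J. Rosenschein. Algorithms for the coalitional manipulation problem. *Artificial Intelligence*, 2009.
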